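# A short proof of asymptotic normality for the smooth copula-based estimator of a conditional density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janssen, Swanepoel and Veraverbeke (2017) estimate a conditional density by kernel smoothing of a Bernstein estimator of the conditional distribution function. They show that this estimator, centered at its mean, is asymptotically normal at interior points where the density of the response exists. They assume a copula with Lipschitz second-order derivatives, a continuous compactly supported kernel of bounded variation, and two rate conditions on the Bernstein order and the vanishing bandwidth. We give a short self-contained proof of their theorem. By monotonicity, the Bernstein estimator lies with high probability between two sums whose terms are independent given the covariates, and it suffices to bound the mean and variance of these sums. The only asymptotic tools that we quote are the univariate Dvoretzky–Kiefer–Wolfowitz inequality and Lindeberg's theorem. The argument needs the Lipschitz condition only locally and allows a wider range of Bernstein orders.

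*AMS subject classifications:* 62G05, 62G07, 62G20

*Keywords:* Asymptotic normality; Bernstein estimation; Conditional density; Copula; Ranks

## 1. Introduction

Consider independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of an absolutely continuous random pair $(X,Y)$ with marginal distribution functions $F$, $G$ and copula $C$. Put $g=G'$, $C^{(1)}(s,t)=\partial C(s,t)/\partial s$ and $c(s,t)=\partial C^{(1)}(s,t)/\partial t$. Given $X=x$, the distribution function and the density of $Y$ are

$$F_x(y)=C^{(1)}\{F(x),G(y)\},\qquad f_x(y)=c\{F(x),G(y)\}\,g(y). \tag{1}$$

Write $H_n$, $F_n$, $G_n$ for the joint and marginal empirical distribution functions. The empirical copula is $C_n(s,t)=H_n\{F_n^{-1}(s),G_n^{-1}(t)\}$, with value $0$ if $st=0$. Its Bernstein polynomial of order $m=m_n$, introduced in [7], is

$$C_{m,n}(s,t)=\sum_{k=0}^m\sum_{\ell=0}^m C_n\Big(\frac km,\frac \ell m\Big)P_{m,k}(s)P_{m,\ell}(t),\qquad P_{m,k}(s)=\binom mk s^k(1-s)^{m-k}.$$

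Its derivatives $C^{(1)}_{m,n}$ and $c_{m,n}$ are defined like $C^{(1)}$ and $c$. Substitution in (1) gives the estimator of $F_x$ studied in [4], viz.

$$\begin{aligned}\widehat F_{x,m}(y)&=C^{(1)}_{m,n}\{F_n(x),G_n(y)\}\\&=m\sum_{k=0}^{m-1}\sum_{\ell=0}^m\Big\{C_n\Big(\frac{k+1}m,\frac\ell m\Big)-C_n\Big(\frac km,\frac\ell m\Big)\Big\}P_{m-1,k}\{F_n(x)\}P_{m,\ell}\{G_n(y)\}.\end{aligned}\tag{2}$$

For a kernel $K_0$ and a bandwidth $b=b_n\to0$, Janssen, Swanepoel and Veraverbeke [5] estimate $f_x(y)$ by

$$\widehat f_{x,m,b}(y)=\frac1b\int K_0\Big(\frac{y-z}b\Big)\widehat F_{x,m}(dz). \tag{3}$$

They also write their estimator in terms of the order statistics $Y_{(1)}\le\cdots\le Y_{(n)}$, as

$$\widetilde f_{x,m,b}(y)=\frac1{nb}\sum_{j=1}^nK_0\Big(\frac{y-Y_{(j)}}b\Big)c_{m,n}\Big\{F_n(x),\frac jn\Big\}. \tag{4}$$

Because $G_n$ is a step function, (3) and (4) differ slightly. We treat both.

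The main theorem of [5] is a central limit theorem for this estimator. The proof given there, the only one we know of, rests on an asymptotic representation of $\widehat F_{x,m}$ and on bias and covariance calculations, all imported from [4]. More recently, Schärer and Trutschnig [8] proved strong uniform consistency for a version of (2) under a continuity assumption on $C^{(1)}$, without a limit distribution.

Our proof starts directly from (2). The estimator $\widehat F_{x,m}$ is a weighted sum of binomial tail probabilities. The weights are nonnegative and depend on the covariates only, and each tail probability is monotone in the two values of $G_n$ that it involves. If $G_n$ is within $\delta$ of $G$, we therefore obtain upper and lower bounds by replacing these values with those of $G\pm\delta$. This removes the ranks of the responses and leaves sums of conditionally independent terms.

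Several ingredients are borrowed. Conditioning on the covariates is the classical approach to induced order statistics; see Bhattacharya [3]. Azadkia and Dette [1] recently used it for a functional of a rank-based kernel estimator of $C^{(1)}$. Our leading term is a rank nearest neighbor statistic of the kind studied by Yang [11] and Stute [10]. The view of Bernstein smoothing as a binomial expectation, and the localization of the Lipschitz condition, are as in Segers, Sibuya and Tsukahara [9]. Bracketing by monotonicity is familiar from the Glivenko–Cantelli theorem, and the integration by parts that leads from (2) to (3) is taken from [5]. Our contribution is the bracket for (2), together with the observation that it is accurate enough to replace all the results imported from [4].

Section 2 contains the theorem, its proof, some consequences and a comparison with the original argument.

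## 2. Asymptotic normality of the conditional density estimator

Conditions (a)–(d) and the limit below are those of [5]. The last part of the statement records what the proof actually uses. Put

$$\delta=\frac1m+\frac mn+\Big(\frac{\ln n}n\Big)^{1/2},\qquad \varepsilon=\Big(\frac{m^{1/2}b}n\Big)^{1/2}.$$

**Theorem.** *Let $0<F(x)<1$, $0<G(y)<1$ and $b\to0$, and suppose the following.*

(a) *The second-order partial derivatives of $C$ exist and are Lipschitz in $(0,1)^2$.*

(b) *The derivative $g(y)=G'(y)$ exists.*

(c) *The kernel $K_0$ is a continuous probability density of bounded variation that vanishes outside $(-L,L)$ and has mean zero.*

(d) *As $n\to\infty$,*
$$n^{1/2}m^{-5/4}b^{-1/2}\to0,\qquad n^{-1/2}m^{5/6}b^{-1/2}(\ln n)^{1/2}(\ln\ln n)^{1/2}\to0.$$

*Then, with $\|K_0\|^2=\int K_0^2(t)\,dt$,*

$$(nm^{-1/2}b)^{1/2}\{\widehat f_{x,m,b}(y)-\mathrm E\widehat f_{x,m,b}(y)\}\rightsquigarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{\|K_0\|^2f_x(y)}{2\sqrt{\pi F(x)\{1-F(x)\}}},$$

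*and the same holds for $\widetilde f_{x,m,b}(y)$. Conditions* (a) *and* (d) *may be weakened to the following.*

(a₀) *$C^{(1)}$ exists on $(0,1)^2$ and has Lipschitz first-order partial derivatives in a neighborhood of $(F(x),G(y))$.*

(d₀) *$\delta=o(\varepsilon)$.*

**Proof.** Clearly (a) implies (a₀). Under (d), both $\alpha_n=n^{1/2}m^{-5/4}b^{-1/2}$ and $\beta_n=n^{-1/2}m^{5/6}b^{-1/2}$ tend to zero, and in particular $m\ge n^{2/5}$ eventually. This gives (d₀), since

$$\frac{1/m}{\varepsilon}=\alpha_n,\qquad \frac{m/n}{\varepsilon}=\frac{\beta_n}{m^{1/12}},\qquad \frac{(\ln n)/n}{\varepsilon^2}=\alpha_n\beta_n\frac{\ln n}{m^{1/12}}.$$

From now on we assume only (a₀), (b), (c), (d₀), and take $n$ large. As $\varepsilon\le(m/n)^{1/2}$, condition (d₀) forces $m/n\to0$, hence $\delta\to0$ and $m\to\infty$.

Let $u=F(x)$, $U_i=F(X_i)$ and $V_i=G(Y_i)$. Write $\mathrm E_X$ and $\operatorname{var}_X$ for mean and variance given $X_1,\ldots,X_n$. Let $D(s,t)=C^{(1)}(s,t)$, extended by $0$ for $t\le0$ and by $1$ for $t\ge1$. Given the covariates, the $Y_i$ are independent and $\mathrm E_X\mathbf 1(V_i\le t)=D(U_i,t)$.

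The Dvoretzky–Kiefer–Wolfowitz inequality, in the form of [6], states that $\Pr(\sup|F_n-F|\ge\lambda)\le2e^{-2n\lambda^2}$ for all $\lambda>0$, and likewise for $G_n$. Hence each of the events

$$\Omega_F=\{\sup|F_n-F|<\delta\},\qquad \Omega_G=\{\sup|G_n-G|<\delta\}$$

has probability at least $1-2n^{-2}$. Note that $\Omega_F$ depends on the covariates only. All $O$- and $o$-terms below have nonrandom bounds that do not depend on $i$.

*Step 1: the weights.* Almost surely there are no ties, so that $C_n(s,t)=n^{-1}\sum_i\mathbf 1\{F_n(X_i-)<s,\ G_n(Y_i-)<t\}$. With $p=F_n(x)$ and $k_i=\lfloor mF_n(X_i-)\rfloor$, formula (2) becomes

$$\widehat F_{x,m}(z)=\sum_{i=1}^nw_i\,\Psi\{G_n(z),G_n(Y_i-)\}, \tag{5}$$

where

$$w_i=\frac mnP_{m-1,k_i}(p),\qquad \Psi(t,a)=\Pr\{\mathrm{Bin}(m,t)>ma\}.$$

The numbers $F_n(X_i-)$ are a permutation of $0,1/n,\ldots,(n-1)/n$. Thus the number of $i$ with $k_i=k$ is within $1$ of $n/m$, for each $k\in\{0,\ldots,m-1\}$. In particular $\sum_iw_i\le1+m/n\le2$.

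For the rest of this step we work on $\Omega_F$, where $|p-u|<\delta$ and $|k_i/m-U_i|<2\delta$. For $r=0,1,2$ we get

$$\sum_iw_i(U_i-u)^r=\sum_{k=0}^{m-1}\Big(\frac km-p\Big)^rP_{m-1,k}(p)+O(\delta).$$

The sum on the right equals $1$, $-p/m$ and $\{(m-1)p(1-p)+p^2\}/m^2$, respectively. Hence

$$\begin{gathered}\sum_iw_i=1+O(\delta),\qquad \sum_iw_i(U_i-u)=O(\delta),\\ \sum_iw_i(U_i-u)^2=O(\delta),\qquad \sum_iw_i|U_i-u|=O(\delta^{1/2}),\end{gathered}\tag{6}$$

the last by the Cauchy–Schwarz inequality.

We also need two well-known facts on binomial probabilities (cf. [2]), which follow from a single integral. Fourier inversion and Parseval's identity give $\max_kP_{N,k}(p)\le I_N$ and $\sum_kP_{N,k}^2(p)=I_{2N}$, where

$$I_N=\frac1{2\pi}\int_{-\pi}^\pi|1-p+pe^{\mathrm i\theta}|^N\,d\theta=\frac1{2\pi}\int_{-\pi}^\pi\{1-4p(1-p)\sin^2(\theta/2)\}^{N/2}\,d\theta.$$

Substitute $\theta=t/\sqrt N$ and let $N\to\infty$, $p\to u$. The integrand tends to $e^{-u(1-u)t^2/2}$ and is eventually dominated by $e^{-u(1-u)t^2/\pi^2}$, so $I_N\sim\{2\pi Nu(1-u)\}^{-1/2}$. Since $m^{1/2}/n=(m/n)(1/m)^{1/2}\le\delta^{3/2}$, we obtain

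$$\max_iw_i=O\Big(\frac{m^{1/2}}n\Big)=O(\delta^{3/2}),\qquad \sum_iw_i^2=\frac{m^{1/2}}n\,\frac{1+o(1)}{2\sqrt{\pi u(1-u)}}. \tag{7}$$

*Step 2: the bracket.* Define

$$Z(z)=\sum_iw_i\big[\mathbf 1(Y_i\le z)-D\{U_i,G(z)\}\big],\qquad R(z)=\widehat F_{x,m}(z)-F_x(z)-Z(z).$$

We show that, uniformly for $z$ in a small fixed neighborhood of $y$,

$$\mathrm E|R(z)|=O(\delta). \tag{8}$$

Write $v=G(z)$, so that $F_x(z)=D(u,v)$ and $\mathbf 1(Y_i\le z)=\mathbf 1(V_i\le v)$ almost surely. Let $D_1$, $D_2$ be the partial derivatives of $D$ at $(u,v)$, which are bounded in $z$. For all $s\in(0,1)$ and $t\in\mathbb R$, with $\rho=|s-u|+|t-v|$,

$$D(s,t)-D(u,v)=D_1\,(s-u)+D_2\,(t-v)+O(\rho^2),\qquad D(s,t)-D(u,v)=O(\rho). \tag{9}$$

For $\rho$ below a fixed small constant this follows from (a₀), and for larger $\rho$ it follows from $0\le D\le1$.

Take $B_\pm\sim\mathrm{Bin}(m,v\pm\delta)$ independent of the sample, and put

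$$T_\pm=B_\pm/m\pm\delta,\qquad \psi_\pm(t)=\Pr(t\le T_\pm).$$

Then

$$\mathrm E(T_\pm-v)=\pm2\delta,\qquad \mathrm E(T_\pm-v)^2\le\frac1{4m}+4\delta^2=O(\delta). \tag{10}$$

The function $\Psi(t,a)$ is nondecreasing in $t$ and nonincreasing in $a$. On $\Omega_G$ we have $|G_n(z)-v|<\delta$ and $|G_n(Y_i-)-V_i|<\delta$, and therefore

$$\psi_-(V_i)\le\Psi\{G_n(z),G_n(Y_i-)\}\le\psi_+(V_i).$$

By (5), it follows that on $\Omega_G$

$$R_-\le R(z)\le R_+,\qquad\text{where}\quad R_\pm=\sum_iw_i\psi_\pm(V_i)-F_x(z)-Z(z). \tag{11}$$

Given the covariates, $R_\pm$ is a constant plus the sum of the independent variables $w_i\{\psi_\pm(V_i)-\mathbf 1(V_i\le v)\}$. On $\Omega_F$, the first relation in (9), with (6) and (10), gives

$$\mathrm E_XR_\pm=\sum_iw_i\,\mathrm E_XD(U_i,T_\pm)-D(u,v)=O(\delta).$$

On the same event, Jensen's inequality and the second relation in (9), with (6), (7) and (10), give

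$$\begin{aligned}\operatorname{var}_XR_\pm&\le\sum_iw_i^2\,\mathrm E_X\{\mathbf 1(V_i\le T_\pm)-\mathbf 1(V_i\le v)\}^2=\sum_iw_i^2\,\mathrm E_X|D(U_i,T_\pm)-D(U_i,v)|\\&=O(\delta^{3/2})\sum_iw_i\big(|U_i-u|+\mathrm E|T_\pm-v|\big)=O(\delta^2).\end{aligned}$$

Thus $\mathrm E_X|R_\pm|=O(\delta)$ on $\Omega_F$. Since $|R(z)|\le5$ almost surely, (11) yields

$$\mathrm E|R(z)|\le\mathrm E\{(|R_-|+|R_+|)\mathbf 1_{\Omega_F}\}+20n^{-2}=O(\delta),$$

which is (8).

*Step 3: the limit.* By (c), for $r=1,2$ and all real $z$,

$$K_0^r\Big(\frac{y-z}b\Big)=\int_{-L}^L\mathbf 1(z\le y-bt)\,dK_0^r(t). \tag{12}$$

Put $\xi_i=K_0\{(y-Y_i)/b\}$. Taking $r=1$ and applying Fubini's theorem, we find

$$b\widehat f_{x,m,b}(y)=\int\widehat F_{x,m}(y-bt)\,dK_0(t)=\int F_x(y-bt)\,dK_0(t)+M+\Delta, \tag{13}$$

where

$$M=\int Z(y-bt)\,dK_0(t)=\sum_iw_i(\xi_i-\mathrm E_X\xi_i),\qquad \Delta=\int R(y-bt)\,dK_0(t).$$

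The first term on the right of (13) is nonrandom, and $\mathrm EM=0$. By (8) and the bounded variation of $K_0$, we have $\mathrm E|\Delta|=O(\delta)=o(\varepsilon)$. As $(nm^{-1/2}b)^{1/2}=b/\varepsilon$, the normalized estimator in the theorem equals $(M+\Delta-\mathrm E\Delta)/\varepsilon=M/\varepsilon+o_P(1)$.

By (a₀), (b) and the chain rule, $F_x(y-bt)=F_x(y)-btf_x(y)+o(b)$ uniformly for $|t|\le L$. Moreover, $\int dK_0^r(t)=0$ and $-\int t\,dK_0^r(t)=\int K_0^r(t)\,dt$. Hence (12) and (9) give, for $r=1,2$,

$$\begin{aligned}\mathrm E_X\xi_i^r&=\int D\{U_i,G(y-bt)\}\,dK_0^r(t)=\int F_x(y-bt)\,dK_0^r(t)+O(|U_i-u|)\\&=bf_x(y)\int K_0^r(t)\,dt+o(b)+O(|U_i-u|).\end{aligned}$$

Consequently $\operatorname{var}_X\xi_i=bf_x(y)\|K_0\|^2+o(b)+O(|U_i-u|)$. On $\Omega_F$, by (6) and (7),

$$\operatorname{var}_X(M/\varepsilon)=\varepsilon^{-2}\sum_iw_i^2\operatorname{var}_X\xi_i=\sigma^2+o(1)+O(\delta^2/\varepsilon^2)=\sigma^2+o(1).$$

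Given the covariates, the summands of $M/\varepsilon$ are independent and centered, and on $\Omega_F$ they are bounded by $O(\delta^{3/2}/\varepsilon)=o(1)$. By Lindeberg's theorem (Chebyshev's inequality if $\sigma=0$), the conditional law of $M/\varepsilon$ tends to $\mathcal N(0,\sigma^2)$ along every sequence of covariate values in $\Omega_F$, and hence uniformly on $\Omega_F$. Since $\Pr(\Omega_F)\to1$, we conclude that $M/\varepsilon\rightsquigarrow\mathcal N(0,\sigma^2)$. This proves the assertion for (3).

Finally, (4) arises from (3) when the jump $\int_{(j-1)/n}^{j/n}c_{m,n}(p,t)\,dt$ of $\widehat F_{x,m}$ at $Y_{(j)}$ is replaced by $c_{m,n}(p,j/n)/n$. The absolute errors add up to at most $1/n$ times the total variation of $c_{m,n}(p,\cdot)$. As in (5),

$$c_{m,n}(p,t)=\frac{\partial}{\partial t}\sum_iw_i\Psi\{t,G_n(Y_i-)\}=m\sum_iw_iP_{m-1,\lfloor mG_n(Y_i-)\rfloor}(t).$$

Each $P_{m-1,\ell}$ is unimodal with values in $[0,1]$, so this total variation is at most $4m$. Hence $b|\widetilde f_{x,m,b}(y)-\widehat f_{x,m,b}(y)|\le4(m/n)\sup K_0=O(\delta)$, and the difference can be absorbed in $\Delta$. □

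**Remark 1.** The convention $b\to0$ is not listed among the conditions in [5], but it is used there in evaluating the variance, and it is needed. For example, let $X$ and $Y$ be independent and uniform on $(0,1)$, and take $y=1/2$, $m=\lfloor n^{1/2}\rfloor$ and a small constant $b$. Then (a)–(d) hold and $\operatorname{var}_X\xi_i=b\|K_0\|^2-b^2$. The argument above gives a normal limit with $\|K_0\|^2-b$ in place of $\|K_0\|^2$.

**Remark 2.** Read as a global Lipschitz condition, (a) forces the copula density to be bounded. Condition (a₀) holds for every copula that is three times continuously differentiable in the open unit square. It thus covers the Gaussian, Clayton and Gumbel copulas in the simulations of [5], whose densities are unbounded.

For the rates, take $m\sim n^\mu$ and $b\sim n^{-\gamma}$ with $\gamma>0$. Then (d) amounts to $2(1+\gamma)/5<\mu<3(1-\gamma)/5$, whereas (d₀) amounts to $2(1+\gamma)/5<\mu<2(1-\gamma)/3$.

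Since the remainder in (13) is small in mean, the same decomposition also gives the bias.

**Corollary.** *In the setting of the theorem, assume* (a₀), (b), (c) *and* (d₀). *Suppose also that $F_x$ is three times continuously differentiable near $y$ and that $nm^{-1/2}b^5\to C_1\in[0,\infty)$. Then, with $\mu_2(K_0)=\int t^2K_0(t)\,dt$,*

$$(nm^{-1/2}b)^{1/2}\{\widehat f_{x,m,b}(y)-f_x(y)\}\rightsquigarrow\mathcal N\Big\{\tfrac12C_1^{1/2}\mu_2(K_0)f_x''(y),\ \sigma^2\Big\}.$$

**Proof.** Take expectations in (13), integrate by parts and use that $K_0$ has mean zero. This gives

$$\mathrm E\widehat f_{x,m,b}(y)=\int K_0(t)f_x(y-bt)\,dt+o(\varepsilon/b)=f_x(y)+\tfrac12b^2\mu_2(K_0)f_x''(y)+o(b^2)+o(\varepsilon/b).$$

Now apply the theorem and note that $b^3/\varepsilon\to C_1^{1/2}$. □

The corresponding corollary of [5] assumes fourth-order partial derivatives of $C$. The factor printed there as $C_1^2$ should read $C_1^{1/2}$.

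We end by comparing the two proofs of the theorem. The proof in [5] approximates the estimator by a sum of unconditionally independent terms, each built from a double Bernstein sum with a correction for the ranks of the covariates. It takes this approximation and the covariances of its terms from Theorems 1 and 3, Remark 3 and Section 4 of [4]. It then evaluates a double Stieltjes integral for the variance, bounds a fourfold integral for Lyapunov's condition, and checks four remainder rates.

Here the ranks of the covariates stay in the weights, where conditioning makes them constants, and the bracket (11) removes the ranks of the responses. No result on the empirical copula process and no oscillation bound is required. The leading term $M$ is a weighted kernel sum with uniformly small summands, so its variance comes from single integrals and Lindeberg's condition is automatic. There is one remainder rate, $\delta$, and because it holds in mean, centering at the exact expectation needs no separate bias calculation.
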